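# On Learning Automata with One Missing Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gentilini [1] showed that incomplete DFAs can be learned in polynomial time without a prefix oracle. Her teacher rejects every word that the target cannot read. We ask whether the prefix oracle is still redundant when the answers on such words are unspecified, and the learner only has to be correct on the words that the target reads. It is not, even over a binary alphabet and with a single missing edge. A learner whose hypotheses are DFAs or NFAs then needs time $2^{\Omega(n/\log n)}$ on targets with $n$ states, unconditionally. Under standard cryptographic assumptions, no efficiently evaluable representation of the hypotheses admits a polynomial learner. The obstacle is dependence on the past: if the behaviour after a missing edge depends only on that edge and on the rest of the input, polynomial learning is possible however complex that behaviour is.

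**Keywords**

Active Learning, Incomplete Automata, Prefix Queries, Undefined Behaviour, Lower Bounds

## 1. Introduction

An active learner infers an automaton for an unknown language $L$ by questioning a teacher. Angluin's algorithm $L^*$ [2] does so in polynomial time with membership and equivalence queries. The learner $PL^*$ [3], designed for parsers, also asks whether a word belongs to the set $\mathsf{Prefs}(L)$ of prefixes of $L$. Gentilini [1] recently showed that this additional oracle is not needed to learn the minimum incomplete DFA for $L$, which reads exactly $\mathsf{Prefs}(L)$.

The learner of [1] does query words outside $\mathsf{Prefs}(L)$, and it relies on their being rejected. In a specification, however, a missing edge often means *undefined behaviour*: a conforming implementation may do anything on such an input, and need not report an error. Can an incomplete automaton be learned from a black box that is only guaranteed to be right on the words the automaton reads? We call the corresponding teacher *lenient*. Its leniency extends to the learner, whose hypothesis is checked only on $\mathsf{Prefs}(L)$.

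The problem is polynomial if no edge is missing, and also if a prefix oracle is available. We prove the following for targets with $n$ states. The two lower bounds use a binary alphabet and one missing edge.

1. A learner with $q$ membership and equivalence queries, $p$ prefix queries and NFA hypotheses of at most $S$ states needs $p+\log q=\Omega(n/\log\log S)-O(1)$ (Theorem 5). Without prefix queries, it needs time $2^{\Omega(n/\log n)}$. The exponent is optimal up to logarithmic factors.
2. If there are pseudorandom functions in $\mathsf{NC}^1$, there is no polynomial-time learner with any efficiently evaluable hypotheses (Theorem 8).
3. If the black box forgets how it reached a missing edge, $n$ equivalence queries and polynomial time suffice, even when its language is not regular (Theorem 9).

The closest line of work is that on incomplete teachers and separating automata [4, 5, 6]. Our equivalence query is the validity query of [5, 6] for the pair of languages $L$ and $\mathsf{Prefs}(L)\setminus L$. Those teachers, however, announce "don't care", which here amounts to a prefix oracle. A teacher that silently answers according to one admissible language and approves any other is used for invariant synthesis in [7]. Blum et al. [8] study a similar model, in which queries near the boundary of a concept are unreliable and the examples avoid that region. DFAs are known to tolerate wrong membership answers in two situations: at a cost polynomial in the size of the list of lies [9], and, under the uniform distribution, when the errors are random [10].

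The classical lower bounds for DFAs [11, 12, 13] concern learners without membership queries. They do not apply here, since a lenient teacher must answer correctly on all of $\mathsf{Prefs}(L)$. Angluin and Kharitonov [14] neutralize membership queries by digital signatures, but for richer targets such as NFAs. To our knowledge, no superpolynomial lower bound was known for a DFA target when the membership oracle is reliable on every word that the target reads.

We borrow the cut-and-paste argument on repeated blocks from Angluin [11], and the simulation of a program on repeated inputs from Pitt and Warmuth [12]. The new ingredient is a random target for which a legal answer to any given membership query can almost surely be produced without knowing its random choices.

Section 2 fixes the notation. Section 3 defines lenient teachers and the construction shared by the lower bounds, which are proved in Section 4. Section 5 gives upper bounds, and Section 6 lists what remains open.

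## 2. Preliminaries

We identify a language with its characteristic function. The empty word is $\epsilon$, symmetric difference is $\oplus$, and $\log$ has base two. For any language $K$, we write $u\equiv_K u'$ if $K(uv)=K(u'v)$ for all $v$.

A DFA $\mathcal A=(Q,q_0,E,F)$ over $\Sigma$ has a partial transition function $E$. A *missing edge* is a pair in $Q\times\Sigma$ on which $E$ is undefined. The automaton *reads* $w$ if it has a run on $w$. For a nonempty regular language $L$, let $\mathcal A_L$ be the minimum incomplete DFA for $L$. Its states are the $\equiv_L$-classes of the words in $\mathsf{Prefs}(L)$, and it reads exactly these words.

Learners may be randomized and may be given a bound $n$ on the number of states of $\mathcal A_L$. A learner is *polynomial* if, at every moment, the time it has used is polynomial in $n$, $|\Sigma|$ and the length $\ell$ of the longest counterexample received so far.

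We use Hoeffding's inequality [15]. If $Z$ is a sum of $t\ge1$ independent $\{0,1\}$-valued variables and $\lambda>0$, then each of the events $Z\ge \mathbb EZ+\lambda$ and $Z\le \mathbb EZ-\lambda$ has probability at most $e^{-2\lambda^2/t}$.

## 3. Active Learning from a Lenient Teacher

A *black box* for $L$ is any language $B$ with $B\cap\mathsf{Prefs}(L)=L$. A *lenient teacher* holds a target $L$ and a fixed black box $B$ for it, and answers two kinds of queries.

1. The membership query $\mathsf{MQ}(w)$ returns $B(w)$.
2. The equivalence query $\mathsf{EQ}(\mathcal H)$ returns *yes* if $L(\mathcal H)$ and $L$ agree on $\mathsf{Prefs}(L)$. Otherwise it returns a *counterexample*, that is, a word of $\mathsf{Prefs}(L)$ on which they differ.

The learner *succeeds* when it receives *yes*. Where stated, it may also ask *prefix queries*, which tell whether $w\in\mathsf{Prefs}(L)$. Every counterexample is also one in the usual sense, so our lower bounds also hold if the teacher insists on $L(\mathcal H)=L$.

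A black box is *history-free* if for each missing edge $(r,a)$ of $\mathcal A_L$ there is a language $K_{r,a}$ such that $B(uav)=K_{r,a}(v)$ for all $v$ and all $u$ leading to $r$. The membership oracle of [1] is the case in which every $K_{r,a}$ is empty.

**Example 1.** Take $L=(ab)^*c^*$, the example of [1], so that $\mathsf{Prefs}(L)=L\cup(ab)^*a$. The initial state has no edge on $b$. Both
$$L\cup\{(ab)^i\,b\,a^j \mid i\ge 0,\ j \text{ prime}\}\qquad\text{and}\qquad L\cup\{(ab)^i\,b\mid i\text{ prime}\}$$
are nonregular black boxes for $L$, and only the first is history-free. With either box, the teacher approves the two-state DFA for the words that do not end in $a$.

### 3.1. Automata with One Missing Edge

A *judge* $M$ is a complete deterministic finite-state machine over $\Gamma=\{0,1,\#\}$ whose states carry a *verdict* in $\{0,1,\bot\}$. We write $M(z)$ for the verdict reached on $z$, and require that $M(z)=1$ for some $z$. We turn $M$ into a DFA over $\Sigma=\{a,b\}$ in which the verdict $\bot$ leads to the only missing edge.

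Let $c$ be the morphism with $c(0)=aa$, $c(1)=ab$ and $c(\#)=ba$, and put $\widehat z=c(z)\,bbb$. Let $M$ have state set $P$, initial state $r_0$ and transition function $\delta$. The DFA $\mathcal A(M)$ has states $P\cup(P\times\Sigma)\cup\{t_0,t_1,t_\bot,f\}$, initial state $r_0$ and unique final state $f$. For $r\in P$ and $x,y\in\Sigma$, its edges are:

- $r\xrightarrow{x}(r,x)$ and $f\xrightarrow{x}(r_0,x)$;
- $(r,x)\xrightarrow{y}\delta(r,\gamma)$ if $xy=c(\gamma)$;
- $(r,b)\xrightarrow{b}t_v$, where $v$ is the verdict of $r$;
- $t_v\xrightarrow{a}r_0$ for every $v$, together with $t_0\xrightarrow{b}r_0$ and $t_1\xrightarrow{b}f$.

Thus only $(t_\bot,b)$ is missing.

A *segment* is a word $c(z)\,bb\,x$ with $z\in\Gamma^*$ and $x\in\Sigma$. Every word factors uniquely as a sequence of segments followed by a proper prefix of a segment. We say that $w$ *tests* $z$ if $w$ is a sequence of segments of which the last is $\widehat z$. Given a *guess* $\varphi:\Gamma^*\to\{0,1\}$, define
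$$B_{M,\varphi}=\{w\mid w\text{ tests some } z\text{ with }M(z)=1,\text{ or with }M(z)=\bot\text{ and }\varphi(z)=1\}.$$
This box runs $\mathcal A(M)$ and, whenever it needs the missing edge, moves to $f$ or to $r_0$ according to the guess on the current segment.

**Lemma 2 (One Missing Edge).** *Let $L=L(\mathcal A(M))$. Then:*

1. *$\mathcal A_L$ has at most $3|P|+4$ states and at most one missing edge.*
2. *If $M(z)\ne\bot$, then $\widehat z\in\mathsf{Prefs}(L)$ and $L(\widehat z)=M(z)$.*
3. *$B_{M,\varphi}$ is a black box for $L$, for every guess $\varphi$.*

*Proof.* From $r_0$ or $f$, the word $c(z)bb$ leads through nonfinal states to $t_{M(z)}$. The next letter leads to $f$ if it is $b$ and $M(z)=1$. It cannot be read if it is $b$ and $M(z)=\bot$. In all other cases it leads to $r_0$.

Every state can reach some $t_v$, hence $r_0$, hence $f$. So $\mathcal A(M)$ reads exactly $\mathsf{Prefs}(L)$, and item 2 follows.

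Map each reachable state to the $\equiv_L$-class of the words leading to it. This map is onto the states of $\mathcal A_L$. A state lacks an edge on a letter exactly when its image does, which gives item 1.

Finally, a word of $\mathsf{Prefs}(L)$ tests no $z$ with $M(z)=\bot$, and it is accepted exactly when it tests some $z$ with $M(z)=1$. This gives item 3. □

The language $B_\varphi=\{w\mid w\text{ tests some }z\text{ with }\varphi(z)=1\}$ is defined without reference to $M$. Say that $\varphi$ *contradicts* $M$ on $z$ if $M(z)=1-\varphi(z)$. By the definitions,
$$B_{M,\varphi}(w)=B_\varphi(w)\quad\text{unless $w$ tests a word on which $\varphi$ contradicts $M$.}\tag{1}$$
Both lower bounds use a random judge that is contradicted on each fixed word with exponentially small probability.

## 4. Lower Bounds

### 4.1. Automata as Hypotheses

Fix integers $s,\lambda\ge1$ and let $d=2^s$. Cut a word $x\in\{0,1\}^*$ into consecutive chunks of length $s$, dropping an incomplete last chunk. Let $\mathrm{odd}(x)\subseteq\{0,1\}^s$ be the set of chunks that occur an odd number of times.

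The *key* $\kappa=(\kappa_0,\kappa_1,\dots)$ is a sequence of independent uniform elements of $\{0,1\}^s$. Each $z\in\Gamma^*$ has a unique form $x_1\#\cdots x_t\#\,y$ with $x_j,y\in\{0,1\}^*$. It moves a *pointer* along the key as follows:
$$i_0=0,\qquad i_j=i_{j-1}+1+\xi_j,\qquad \xi_j=\begin{cases}1&\text{if }\kappa_{i_{j-1}}\in\mathrm{odd}(x_j),\\0&\text{otherwise.}\end{cases}$$
The verdict is
$$M_\kappa(z)=\begin{cases}1&\text{if } i_t\le16\lambda,\\ \bot&\text{if }16\lambda<i_t<18\lambda,\\ 0&\text{if } i_t\ge18\lambda.\end{cases}$$

The pointer both counts and selects a fresh part of the key, which keeps the number of states linear in $\lambda$. While the pointer $i$ is below $18\lambda$, the judge stores:

- the value of $i$;
- the position within the current chunk;
- whether that chunk matches $\kappa_i$ so far;
- the parity of the number of occurrences of $\kappa_i$ since the last $\#$.

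Afterwards it stays in a sink. This takes at most $72s\lambda+1$ states, and $M_\kappa(\epsilon)=1$. By Lemma 2, the minimum DFA for $L_\kappa=L(\mathcal A(M_\kappa))$ has at most $216s\lambda+7$ states.

The guess does not depend on the key. Put
$$m(z)=t+\sum_{j=1}^t\frac{|\mathrm{odd}(x_j)|}{d},\qquad \varphi(z)=1\iff m(z)\le17\lambda .$$

**Lemma 3 (Membership Queries).** *For every $z$, the probability that $\varphi$ contradicts $M_\kappa$ on $z$ is at most $e^{-\lambda/9}$. If $m(z)\ge19\lambda$, then $M_\kappa(z)=0$ with probability at least $1-e^{-\lambda/9}$.*

*Proof.* If $t=0$, then $m(z)=0$ and $M_\kappa(z)=\varphi(z)=1$. If $t\ge18\lambda$, then $M_\kappa(z)=\varphi(z)=0$. So assume $0<t<18\lambda$.

An event fixing $\xi_1,\dots,\xi_{j-1}$ fixes the value $i$ of $i_{j-1}$. Since the pointer strictly increases, this event depends only on $\kappa_0,\dots,\kappa_{i-1}$. Conditioned on it, $\kappa_i$ is uniform, so $\xi_j=1$ with probability $|\mathrm{odd}(x_j)|/d$. Hence the $\xi_j$ are independent and $\mathbb E\,i_t=m(z)$.

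By Hoeffding's inequality, each of the events $i_t\ge m(z)+\lambda$ and $i_t\le m(z)-\lambda$ has probability at most $e^{-2\lambda^2/(18\lambda)}=e^{-\lambda/9}$. A contradiction implies the first event if $\varphi(z)=1$, and the second if $\varphi(z)=0$. If $m(z)\ge19\lambda$, then $M_\kappa(z)\neq0$ implies the second event. □

**Lemma 4 (Equivalence Queries).** *Let $d>16\ln S$, and let $\mathcal H$ be an NFA over $\Sigma$ with at most $S$ states. There is a word $w_{\mathcal H}$ of length at most $216s\lambda d$, not depending on $\kappa$, that is a counterexample to $\mathcal H$ for $L_\kappa$ with probability at least $1-e^{-\lambda/9}$.*

*Proof.* Let $t=16\lambda$. For $U\subseteq\{0,1\}^s$, let $\langle U\rangle$ be the concatenation of its elements in lexicographic order. For $t$-tuples $X,Y$ of such sets, put
$$z(X,Y)=\langle X_1\rangle\langle Y_1\rangle\#\cdots\langle X_t\rangle\langle Y_t\rangle\#,\qquad \Delta(X,Y)=\sum_{j=1}^t|X_j\oplus Y_j|,$$
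and let $w(X,Y)=\widehat{z(X,Y)}$. This word has length at most $2t(2ds+1)+3\le216s\lambda d$. Since $\mathrm{odd}(\langle X_j\rangle\langle Y_j\rangle)=X_j\oplus Y_j$, we have $m(z(X,Y))=t+\Delta(X,Y)/d$.

For every key, the pointer ends at $16\lambda$ on $z(X,X)$, so $w(X,X)\in L_\kappa$. If $\mathcal H$ rejects one of these words, take it as $w_{\mathcal H}$.

Otherwise fix an accepting run on each $w(X,X)$. Its *signature* lists, for each $j$, the states just before and just after the first copy of $c(\langle X_j\rangle)$. There are $2^{dt}$ tuples and at most $S^{2t}$ signatures. So some set $\mathcal C$ of tuples with a common signature has
$$|\mathcal C|\ \ge\ 2^{dt}S^{-2t}\ >\ 2^{dt}e^{-dt/8}.$$
Fix $X\in\mathcal C$. By Hoeffding's inequality for $dt$ fair bits, at most $2^{dt}e^{-dt/8}$ tuples $Y$ satisfy $\Delta(X,Y)\le dt/4$. Hence some $Y\in\mathcal C$ has $\Delta(X,Y)>dt/4$.

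The NFA accepts $w(X,Y)$. Indeed, it can follow the run for $X$ on each factor $c(\langle X_j\rangle)$ and the run for $Y$ everywhere else, since the two signatures agree. On the other hand, $m(z(X,Y))>20\lambda$. By Lemmas 2 and 3, $w(X,Y)\in\mathsf{Prefs}(L_\kappa)\setminus L_\kappa$ with probability at least $1-e^{-\lambda/9}$. Take $w_{\mathcal H}=w(X,Y)$. □

**Theorem 5.** *Let $S\ge2$, let $s$ be the least integer with $2^s>16\ln S$, and suppose that $\lambda=\lfloor (n-7)/(216s)\rfloor\ge1$. Consider a randomized learner, of unbounded computational power, that asks at most $q$ membership and equivalence queries and at most $p$ prefix queries, and whose hypotheses are NFAs with at most $S$ states.*

*There are a binary target with at most $n$ states and at most one missing edge, and a lenient teacher for it, such that with probability at least*
$$1-q\,2^p\,e^{-\lambda/9}$$
*every equivalence query is answered by a counterexample of length at most $32\,n\ln S$.*

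*Proof.* The teacher $T_\kappa$ holds $L_\kappa$ and the box $B_{M_\kappa,\varphi}$. It answers $\mathsf{EQ}(\mathcal H)$ by $w_{\mathcal H}$ whenever this is a counterexample, and in any legal way otherwise. The target has at most $216s\lambda+7\le n$ states. Since $d\le32\ln S$, we have $|w_{\mathcal H}|\le32\,n\ln S$.

Fix the learner's coins. For $\pi\in\{0,1\}^p$, define the *blind run* for $\pi$ by answering:

- $\mathsf{MQ}(w)$ with $B_\varphi(w)$;
- $\mathsf{EQ}(\mathcal H)$ with $w_{\mathcal H}$;
- the $j$-th prefix query with $\pi_j$.

Stop a blind run if it is about to exceed one of the bounds $q,p,S$. The blind runs do not depend on $\kappa$, and together they contain at most $q2^p$ membership and equivalence queries.

By (1) and Lemmas 3 and 4, $T_\kappa$ answers any one of these queries differently with probability at most $e^{-\lambda/9}$. So with probability at least $1-q2^pe^{-\lambda/9}$ it agrees on all of them. In that case, let $\pi$ list the answers to the prefix queries of the real run, padded to length $p$. By induction on the number of queries, the real run is the blind run for $\pi$. Each of its equivalence queries is therefore answered by some $w_{\mathcal H}$.

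The bound holds for every choice of coins. By averaging, it holds over the coins for some fixed key. □

A learner that always succeeds with probability at least $1/2$ must thus have $p+\log q\ge\lambda/9-1$, where $s=\log\log S+O(1)$.

**Corollary 6.** *Suppose that a learner uses NFA hypotheses, asks no prefix queries, and succeeds with probability at least $1/2$ against every lenient teacher. On some binary target with at most $n$ states and at most one missing edge, with probability at least $1/4$, it runs for $2^{\Omega(n/\log n)}$ steps while receiving only counterexamples of length $O(n^2)$.*

*Proof.* Take $S=2^n$ and $p=0$, so that $\lambda=\Theta(n/\log n)$. Stop the learner after $q=\lfloor e^{\lambda/9}/4\rfloor$ steps. In that time it cannot write a hypothesis with more than $S$ states. By Theorem 5, against some teacher and with probability at least $3/4$, it has not yet succeeded and has seen only counterexamples of length $O(n^2)$. It eventually succeeds with probability at least $1/2$. Both events occur with probability at least $1/4$, and then it runs for more than $q$ steps. □

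### 4.2. Arbitrary Hypotheses

We now allow hypotheses in any representation that can be evaluated on a word in polynomial time.

We assume that there are *pseudorandom functions in $\mathsf{NC}^1$*. These are functions $g_\sigma:\{0,1\}^d\to\{0,1\}$, indexed by a random seed $\sigma$, with two properties:

- each $g_\sigma$ has a circuit of fan-in two and depth $O(\log d)$;
- no probabilistic polynomial-time algorithm with oracle access distinguishes $g_\sigma$ from a uniformly random function with non-negligible advantage.

Such functions exist if the decisional Diffie–Hellman assumption holds or if factoring Blum integers is hard [16].

By Barrington's theorem [17], a fan-in two circuit of depth $D$ has an equivalent oblivious branching program of width 5 and length at most $4^D$. As in [12], give each instruction its own copy of the input. We obtain a polynomial $R=R(d)$ and width-5 programs $G_\sigma$ that read $Rd$ bits once, from left to right, and satisfy $G_\sigma(x^R)=g_\sigma(x)$.

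Queries to $G_\sigma$ on unequal copies would let a learner reconstruct it, and a small DFA cannot check that the copies are equal. A random parity check, however, catches any fixed violation with probability at least $1/2$, and honest words reveal nothing about which check is used.

Draw $h_1,\dots,h_d\in\{0,1\}^d$ independently and uniformly. Call $z\in\Gamma^*$ *well formed* if it is binary and has length $Rd^2$. Such a word consists of $d$ *blocks*, each made of $R$ *rounds* of $d$ bits. Block $j$ *passes* if all its rounds have the same inner product with $h_j$ modulo 2. Its *vote* is the value of $G_\sigma$ on it. Define the judge $M=M_{\sigma,h}$ as follows:

- $M(\epsilon)=1$;
- $M(z)=v$ if $z$ is well formed and all its blocks pass and vote $v$;
- $M(z)=\bot$ otherwise.

Apart from a sink, the judge stores the position, the state of $G_\sigma$ and three bits. These are the first vote, the inner product for the first round of the current block, and the running inner product. So it has $O(Rd^2)$ states. For every $h$, the word $w_x=\widehat{x^{Rd}}$ is read by the target and has label $g_\sigma(x)$.

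Define the guess by $\varphi(\epsilon)=1$. If $z$ is well formed and has a block of the form $x^R$, let $\varphi(z)=g_\sigma(x)$ for the first such block. In all other cases let $\varphi(z)=0$. This guess does not depend on $h$, and it takes at most one call to $g_\sigma$.

**Lemma 7.** *For all $\sigma$ and $z$, the probability over $h$ that $\varphi$ contradicts $M_{\sigma,h}$ on $z$ is at most $2^{-d}$.*

*Proof.* A contradiction requires $z$ to be well formed. If $z$ has a block of the form $x^R$, the first one votes $\varphi(z)$, so the verdict is $\varphi(z)$ or $\bot$. Otherwise every block contains two different rounds. Each block then passes with probability at most $1/2$, independently of the others. So the verdict is $\bot$ except with probability at most $2^{-d}$. □

**Theorem 8.** *If there are pseudorandom functions in $\mathsf{NC}^1$, then no polynomial learner with polynomial-time evaluable hypotheses and without prefix queries succeeds with probability at least $1/2$ against every lenient teacher. This holds even for binary targets with at most one missing edge.*

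*Proof.* Suppose that such a learner exists. Consider the teacher with target $L(\mathcal A(M))$ and box $B_{M,\varphi}$, where $M=M_{\sigma,h}$. Given a hypothesis, it performs a *spot check*: it draws $d$ independent uniform strings $x\in\{0,1\}^d$ and returns the first $w_x$ on which the hypothesis differs from $g_\sigma(x)$. If there is none, the hypothesis *survives*, and the teacher gives any legal answer.

The target has $O(Rd^2)$ states and $|w_x|=2Rd^2+3$. Hence, until a hypothesis first survives, the learner uses at most $T$ steps for some polynomial $T=T(d)$. A correct hypothesis always survives. So with probability at least $1/2$, some hypothesis survives within $T$ steps.

We define a distinguisher with an oracle $g$. It simulates $T$ steps of the learner, answering membership queries by $B_\varphi$ and equivalence queries by spot checks, with $g$ in place of $g_\sigma$ in both. It accepts as soon as a hypothesis survives, and rejects if none does. It runs in polynomial time and uses neither $h$ nor $G_\sigma$.

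Suppose that $g=g_\sigma$. Fix $\sigma$ and the coins of the learner and of the spot checks. The simulated run does not depend on $h$. By (1) and Lemma 7, the real teacher gives the same answers throughout this run, except with probability at most $T2^{-d}$ over $h$. The distinguisher therefore accepts with probability at least $1/2-T2^{-d}$.

Suppose instead that $g$ is uniformly random. The simulation evaluates $g$ at most $Td$ times. So the $d$ strings of a given spot check are distinct and previously unqueried, except with probability at most $Td^22^{-d}$. When they are, their values are fresh fair bits, and the hypothesis survives with probability $2^{-d}$. The distinguisher thus accepts with probability at most $T(Td^2+1)2^{-d}$.

Its advantage is at least $1/2-o(1)$, contradicting pseudorandomness. □

## 5. On the Number of Queries that Suffice

**History-Free Boxes.** The boxes of Section 4 resolve the missing edge by looking at the input that preceded it. Algorithm 1 shows that some dependence on the past is necessary. It is a light adaptation of the counterexample analysis of Kearns and Vazirani [18]. New states are taken only from prefixes of counterexamples, and an edge with no matching state is left missing. The learner thus never creates a state outside $\mathsf{Prefs}(L)$.

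Given the current set $V$ of suffixes, write $u\sim u'$ if $B(uv)=B(u'v)$ for all $v\in V$.

```
Algorithm 1: Lenient_Learn
Input:  a lenient teacher with black box B
Output: a DFA that agrees with L on Prefs(L)

1  Q ← {ε};  V ← {ε}
2  while true do
3      H ← (Q, ε, {u -a-> u' : u, u' ∈ Q, a ∈ Σ, ua ~ u'}, Q ∩ B)
4      if EQ(H) = yes then return H
5      let a_1...a_t be the counterexample, and w_i = a_1...a_i (0 ≤ i ≤ t)
6      if some w_i is ~-equivalent to no word of Q then
7          Q ← Q ∪ {w_i}
8      else
9          for each i, let u_i ∈ Q satisfy u_i ~ w_i
10         find i ≥ 1 and v ∈ V with B(u_{i-1} a_i v) ≠ B(w_i v)
11         Q ← Q ∪ {w_{i-1}};  V ← V ∪ {a_i v}
```

**Theorem 9.** *Suppose that $N$ classes of $\equiv_B$ meet $\mathsf{Prefs}(L)$. Algorithm 1 succeeds with at most $N$ equivalence queries and $O((|\Sigma|+\ell)N^2)$ distinct membership queries, in time polynomial in $N$, $|\Sigma|$ and $\ell$. If $B$ is history-free, then $N\le n$.*

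*Proof.* We maintain three invariants: $Q\subseteq\mathsf{Prefs}(L)$, the words of $Q$ are pairwise inequivalent under $\sim$, and $|V|\le|Q|$. They imply that $\mathcal H$ is deterministic and that $|Q|\le N$. Line 7 preserves them.

If the search at Line 10 failed, we would have $u_{i-1}a_i\sim w_i\sim u_i$ for all $i$. Since $u_0=\epsilon$, the sequence $u_0,\dots,u_t$ would be the run of $\mathcal H$ on $w_t$. The answer of $\mathcal H$ would be $B(u_t)=B(w_t)=L(w_t)$, which is impossible for a counterexample.

So the search succeeds, and $a_iv$ separates $w_{i-1}$ from $u_{i-1}$. The old suffixes already separate $w_{i-1}$ from the other words of $Q$. Hence Line 11 also preserves the invariants.

Every counterexample adds a state, so there are at most $N$ equivalence queries. Each membership query has the form $uv$, $uav$ or $w_iv$ with $u\in Q$, $a\in\Sigma$ and $v\in V$. This gives the remaining bounds.

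Finally, let $B$ be history-free, let $u,u'$ lead to the same state of $\mathcal A_L$, and let $v$ be any word. If $v$ can be read from that state, then $B(uv)=L(uv)=L(u'v)=B(u'v)$. Otherwise $uv$ and $u'v$ meet the same missing edge with the same remaining input, and again $B(uv)=B(u'v)$. So $u\equiv_Bu'$, and $N\le n$. □

**Prefix Queries.** Since $L=B\cap\mathsf{Prefs}(L)$, a prefix query and a lenient membership query together simulate an exact membership query. The learner of Rivest and Schapire [19] therefore succeeds against every lenient teacher in polynomial time, with $O(|\Sigma|n^2+n\log\ell)$ prefix queries. By Theorem 5, every polynomial learner with NFA hypotheses needs $\Omega(n/\log\log n)$ prefix queries in the worst case.

**Equivalence Queries.** For $p=0$, Theorem 5 gives $(1+\log q)\cdot\log\log S=\Omega(n)$ for $S\ge4$. This is tight up to logarithmic factors at both ends. There are $2^{O(n\log n)}$ binary DFAs with at most $n$ states. Submitting them one at a time succeeds with $S=n$ in time $2^{O(n\log n)}$. Alternatively, the halving algorithm submits the majority vote of the candidates consistent with the counterexamples so far. Each counterexample removes at least half of them, so $q=O(n\log n)$. The vote is computed by a product automaton with $\log\log S=O(n\log n)$.

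## 6. Conclusions

Whether the prefix oracle is redundant depends on what a missing edge means. It is redundant if the edge means rejection [1], or any behaviour independent of how the edge was reached. If the behaviour is unspecified, one missing edge already gives the oracle an almost exponential advantage for learners that output automata. Under standard assumptions, it gives a superpolynomial advantage for every efficiently evaluable representation.

Two gaps remain. Without prefix queries and with NFA hypotheses of polynomial size, the optimal number of queries lies between $2^{\Omega(n/\log\log n)}$ and $2^{O(n\log n)}$. The number of prefix queries needed by a polynomial learner with NFA hypotheses, over a binary alphabet, lies between $\Omega(n/\log\log n)$ and $O(n^2+n\log\ell)$.

## Declaration on Generative AI

This paper was written by a generative AI system.

## References

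[1] R. Gentilini, On learning incomplete automata, in: ICTCS 2026.

[2] D. Angluin, Learning regular sets from queries and counterexamples, Information and Computation 75 (1987) 87–106.

[3] E. Fernando, S. Rubin, R. Gopinath, Example-free learning of regular languages with prefix queries, 2025. arXiv:2504.02170.

[4] Y.-F. Chen, A. Farzan, E. M. Clarke, Y.-K. Tsay, B.-Y. Wang, Learning minimal separating DFA's for compositional verification, in: TACAS 2009.

[5] M. Moeller, T. Wiener, A. Solko-Breslin, C. Koch, N. Foster, A. Silva, Automata learning with an incomplete teacher, in: ECOOP 2023.

[6] J. Laumen, L. Snel, F. Vaandrager, An $L^\#$ based algorithm for active learning of minimal separating automata, 2026. arXiv:2605.15294.

[7] Y.-F. Chen, C.-D. Hong, A. W. Lin, P. Rümmer, Learning to prove safety over parameterised concurrent systems, in: FMCAD 2017. arXiv:1709.07139.

[8] A. Blum, P. Chalasani, S. A. Goldman, D. K. Slonim, Learning with unreliable boundary queries, J. Comput. Syst. Sci. 56 (1998) 209–222.

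[9] D. Angluin, M. Kriķis, R. H. Sloan, G. Turán, Malicious omissions and errors in answers to membership queries, Machine Learning 28 (1997) 211–255.

[10] D. Ron, R. Rubinfeld, Learning fallible deterministic finite automata, Machine Learning 18 (1995) 149–185.

[11] D. Angluin, Negative results for equivalence queries, Machine Learning 5 (1990) 121–150.

[12] L. Pitt, M. K. Warmuth, Prediction-preserving reducibility, J. Comput. Syst. Sci. 41 (1990) 430–467.

[13] M. Kearns, L. Valiant, Cryptographic limitations on learning Boolean formulae and finite automata, J. ACM 41 (1994) 67–95.

[14] D. Angluin, M. Kharitonov, When won't membership queries help?, J. Comput. Syst. Sci. 50 (1995) 336–355.

[15] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[16] M. Naor, O. Reingold, Number-theoretic constructions of efficient pseudo-random functions, J. ACM 51 (2004) 231–262.

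[17] D. A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$, J. Comput. Syst. Sci. 38 (1989) 150–164.

[18] M. J. Kearns, U. V. Vazirani, An Introduction to Computational Learning Theory, MIT Press, 1994.

[19] R. L. Rivest, R. E. Schapire, Inference of finite automata using homing sequences, Information and Computation 103 (1993) 299–347.
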